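# Finite mixture sieves for elliptic densities: counterexamples and a short proof for a corrected estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battey and Linton (2013, Theorem 1) state that a Gaussian mixture sieve fitted by the exponentiated gradient algorithm estimates an elliptic scale mixture of normals at rate $n^{-(1+3\alpha)/(4+8\alpha)}$, where $\alpha$ is a tail exponent. We show that this statement is false. With the prescribed learning rate and uniform initial weights, the estimate tends to zero away from the centre. For $\alpha<1$ or $\alpha\ge p+1$, in dimension $p$, there are admissible densities for which no weights on the prescribed grid attain the rate. We then give a short, elementary proof for a corrected estimator. It keeps the update formula and the number of components, but uses a normalised learning rate, censors a vanishing fraction of the observations, and places the variances on a geometric grid. Given a known centre and a root-$n$ consistent scatter estimate, its error is $O_p(n^{-1/2+\delta})$ for every $\delta>0$, uniformly on compact sets excluding the centre. This implies the announced rate for every $\alpha$ and needs no tail condition. Under their tail condition with $1<\alpha<p+1$, the announced rate also holds without changing the grid.

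## 1 Introduction

Elliptical symmetry reduces the estimation of a density on $\mathbb R^p$ to the estimation of a matrix and a function of one variable. Stute and Werner (1991) and Liebscher (2005) use this reduction to construct kernel estimators whose rates do not depend on $p$. Battey and Linton (2013), henceforth BL, specialise to scale mixtures of normals, which may have very heavy tails. They fit a finite mixture by the exponentiated gradient (EG) algorithm of Helmbold et al. (1997), so their estimate is always a density.

Our aim is a simpler proof of BL's main theorem. The theorem cannot be proved as printed, because it is false (Propositions 1 and 2). We prove its conclusion, under the same assumptions on the data and with a faster rate, for a modified estimator (Theorem 1). We refer throughout to BL's working paper. The abstract of the journal version announces the same rates, but we have not compared the two texts. We know of no earlier correction or alternative proof.

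Rates for normal mixture sieves go back to Genovese and Wasserman (2000) and Ghosal and van der Vaart (2001). The closest statistical results to ours are the nearly parametric Hellinger rates of Ignatiadis and Sen (2025), Han et al. (2026) and Zhang (2026) for scale mixtures. These concern exact or approximate likelihood maximisers, restrict the variances to a compact interval, and rest on entropy bounds. On the algorithmic side, Ahmadypour et al. (2026) obtain rates for EG when the ratios of component densities are bounded. Without such a bound, EG with a fixed learning rate can behave badly (Orseau et al., 2019), although it converges with a line search (Li and Cevher, 2017).

Our proof combines two inequalities that hold for every sample. The first says that the EG iterates have almost as high a likelihood as any fixed weights. The second says that weights with a high likelihood give a good density estimate, up to an error controlled by the empirical distribution function. The maximum likelihood estimator, entropy bounds and the Hessian of the likelihood play no role.

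## 2 The model and its properties

Let $Y_1,\dots,Y_n$ be i.i.d. copies of an elliptic random vector $Y\in\mathbb R^p$ with density $f$ and scatter matrix $\Omega$. The dimension $p\ge1$ is fixed. As in BL, the centre is known and equal to zero. Their conditions are as follows.

**Condition 1.** $\Omega$ is positive definite.

**Condition 2.** The radius $(Y^T\Omega^{-1}Y)^{1/2}$ has a Lebesgue density.

**Condition 3.** The density generator belongs to a family $(g_d)_{d\ge1}$ that is consistent under marginalisation: $\int g_{d+1}(w+z^2)\,dz=g_d(w)$.

By Kano (1994, Theorem 1), these conditions amount to the representation
$$f(y)=\int_0^\infty\phi(y\mid x\Omega)\,\mathbb P(dx),$$
where $\phi(\cdot\mid\Sigma)$ is the $N_p(0,\Sigma)$ density and $\mathbb P$ is a probability law on $(0,\infty)$. We use them only in this form. Our variance $x$ is BL's $1/q$.

**Condition 4.** $\mathbb P((x,\infty))\le \ell(x)x^{-\alpha}$, where $\alpha>0$ and $\ell$ is slowly varying.

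The variable $W=Y^T\Omega^{-1}Y$ has density $u=\int k_x\,\mathbb P(dx)$, where
$$k_x(w)=\frac{w^{p/2-1}e^{-w/(2x)}}{\Gamma(p/2)\,(2x)^{p/2}}$$
is the density of $x\chi^2_p$. The two kernels are related by
$$\phi(y\mid x\Sigma)=\pi^{-p/2}\,\Gamma(p/2)\,|\Sigma|^{-1/2}\,w^{1-p/2}\,k_x(w),\qquad w=y^T\Sigma^{-1}y. \tag{2.1}$$

## 3 Estimation via finite mixture sieves

Given variances $x_1<\dots<x_M$ and a probability vector $\Lambda$, write
$$f_{\Lambda,\Sigma}(y)=\sum_{s=1}^M\Lambda_s\,\phi(y\mid x_s\Sigma),\qquad u_\Lambda=\sum_{s=1}^M\Lambda_s k_{x_s}.$$
The first stage estimates $\Omega$ by a symmetric matrix $\widehat\Omega$, possibly from the same sample. BL impose the following standing assumption.

**Condition 5.** $\widehat\Omega-\Omega=O_p(n^{-1/2})$.

If $\widehat\Omega$ is not positive definite, an event of vanishing probability, we replace it by the identity. The second stage starts from $\Lambda_{0,s}=1/M$ and iterates
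$$\Lambda_{j,s}=\frac{\Lambda_{j-1,s}\exp(\eta_j g_{j,s})}{\sum_t\Lambda_{j-1,t}\exp(\eta_j g_{j,t})},\qquad g_{j,s}=\frac{\partial L_j}{\partial\Lambda_s}(\Lambda_{j-1}),\qquad j=1,\dots,n, \tag{3.1}$$
where $L_j$ is an average log likelihood of the first $j$ observations. The output is
$$\widehat f_n=f_{\widehat\Lambda,\widehat\Omega},\qquad \widehat\Lambda=\frac1\tau\sum_{j=1}^n\eta_j\Lambda_j,\qquad \tau=\sum_{j=1}^n\eta_j. \tag{3.2}$$

### 3.1 The original estimator

BL take $L_j(\Lambda)=j^{-1}\sum_{i\le j}\ln f_{\Lambda,\widehat\Omega}(Y_i)$ and, for a constant $c>0$, the *arithmetic grid*
$$M=\big\lfloor cn^{(1+\alpha)/(2+4\alpha)}\big\rfloor,\qquad \epsilon=M^{-\alpha/(1+\alpha)},\qquad x_s=(s-\tfrac12)\epsilon. \tag{3.3}$$
Their learning rate is the constant $\eta=2r\sqrt{2\ln M/n}$, so (3.2) is a plain average. Here $r$ is either a lower bound on all the values $\phi(Y_i\mid x_s\widehat\Omega)$, or a sequence of order $\sqrt{\ln M}/(M\sqrt n)$. Their Theorem 1 asserts that, for compact $D$ with $0\notin D$,
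$$\sup_{y\in D}|\widehat f_n(y)-f(y)|=O_p(n^{-\gamma}),\qquad \gamma=\frac{1+3\alpha}{4+8\alpha}\in\Big(\frac14,\frac38\Big). \tag{3.4}$$

### 3.2 The corrected estimator

We retain (3.1) and (3.2), and make three changes.

*Learning rate.* We take
$$\eta_j=\frac1{2\max_s g_{j,s}}. \tag{3.5}$$

*Censoring.* Fix a sequence $b\to\infty$ with $b=o(\ln n)$, and let $J=[1/b,b]$. Put $\widehat W_i=Y_i^T\widehat\Omega^{-1}Y_i$. Set $U_i=\widehat W_i$ if $\widehat W_i\in J$, and $U_i=*$ otherwise. For any density $h$ on $(0,\infty)$ define $h(*)=1-\int_Jh$. Then $h$ is a probability density on $S=J\cup\{*\}$, with respect to Lebesgue measure on $J$ plus a unit mass at $*$. We use
$$L_j(\Lambda)=\frac1j\sum_{i\le j}\ln u_\Lambda(U_i). \tag{3.6}$$
By (2.1), an uncensored observation contributes exactly the same gradient as in BL. The censored fraction tends to zero in probability.

*Grid.* We allow the *geometric grid*
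$$x_s=n^{-1+2(s-1)/(M-1)},\qquad n^{1/4}\le M\le n, \tag{3.7}$$
in place of (3.3). For any $\alpha,c>0$, BL's value of $M$ lies in this range once $n$ is large.

## 4 Asymptotic properties

**Theorem 1.** *Assume Conditions 1–3 and 5. Let $\widehat f_n$ be the corrected estimator, defined by (3.1), (3.2), (3.5) and (3.6). Let $D\subset\mathbb R^p\setminus\{0\}$ be compact and let $\delta>0$.*

*(a) On the geometric grid (3.7),*
$$\sup_D|\widehat f_n-f|=O_p(n^{-1/2+\delta}).$$
*In particular, (3.4) holds for every $\alpha>0$, with BL's number of components.*

*(b) On the arithmetic grid (3.3), if Condition 4 also holds,*
$$\sup_D|\widehat f_n-f|=O_p(n^{-\kappa+\delta}),\qquad \kappa=\frac{\min\{4\alpha,\ 2\alpha+p+2\}}{4+8\alpha}.$$
*In particular, (3.4) holds when $1<\alpha<p+1$, since then $\kappa>\gamma$.*

The next two results refute the original statement in independent ways.

**Proposition 1.** *Assume Conditions 1–3 and 5. Let $\widehat f_n$ be the original estimator of Section 3.1, with uniform initial weights and either choice of $r$. Then $\sup_D\widehat f_n\to0$ in probability for every nonempty compact $D\not\ni0$. As $f>0$, the estimator is inconsistent.*

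**Proposition 2.** *Let $\Omega=I_p$ and $D=\{y:2\le|y|^2\le8\}$. Fix $\alpha,c>0$, and on the arithmetic grid put $d_n=\inf_\Lambda\sup_D|f_{\Lambda,\Omega}-f|$.*

*(a) The standard normal density satisfies Conditions 1–4, and for it $\limsup_n n^{4\alpha/(4+8\alpha)}d_n>0$.*

*(b) Some $f$ satisfying Conditions 1–4 has $\limsup_n n^{(2\alpha+p+2)/(4+8\alpha)}d_n=\infty$.*

*Consequently, if $\alpha<1$ or $\alpha\ge p+1$, there is an admissible $f$ for which (3.4) fails on this grid, for every rule for choosing the weights and every $\widehat\Omega$ satisfying Condition 5.*

### 4.1 Discussion of results

BL's theorem does not specify the initial weights, but their bound (3.6) and their simulations use uniform ones. Proposition 2 covers every initialisation, and also shows that the exponent $\kappa$ cannot be increased. Neither proposition contradicts BL's simulations, which use $\eta=1.5$ and a shifted grid.

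A difficulty is already visible in the last step of BL's proof, which balances $M^{-\alpha/(1+\alpha)}$ against $M/\sqrt n$. At the prescribed $M$, both terms have order $n^{-\alpha/(2+4\alpha)}$, which is larger than $n^{-\gamma}$. Theorem 1(b) improves on this slower rate for every $\alpha$.

The propositions explain why we change the learning rate and the grid. Censoring simplifies the proof, and we do not know whether it can be dropped. On the arithmetic grid with $\alpha=1$, we obtain (3.4) only up to the factor $n^\delta$. All our rates are for a fixed $f$, as in BL.

Several of our tools are borrowed. Lemma 2 uses the relative entropy potential of Helmbold et al. (1997) and the Jensen inequality behind the EM algorithm (Dempster et al., 1977). It combines them in the manner of Birnbaum et al. (2011) and Bauschke et al. (2017). Bounding the derivative of a difference of mixtures by a weaker norm, as in Lemma 3, goes back at least to Jiang and Zhang (2009). Polynomial methods for related comparisons appear in Chen and Wu (2026) and in arXiv:2612.29396. The test polynomials in Proposition 2 are a classical device from moment problems (Karlin and Studden, 1966).

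## 5 Proofs

Besides Kano's representation and textbook analysis, we use two results.

- *Markov's inequality* (Borwein and Erdélyi, 1995, Section 5.1). A polynomial $q$ of degree at most $m$ satisfies $\sup_I|q'|\le2m^2|I|^{-1}\sup_I|q|$ on any compact interval $I$.
- *The Dvoretzky–Kiefer–Wolfowitz inequality* (Massart, 1990). The empirical distribution function $F_j$ of $j$ independent draws from $F$ satisfies $\Pr(\sup|F_j-F|>t)\le2e^{-2jt^2}$. Hence $\mathbb E\sup|F_j-F|^2\le1/j$.

Throughout, $n$ is large and $C$ denotes a constant. The letter $B\ge1$ denotes a deterministic quantity of size $n^{o(1)}$ that does not depend on $j$, $\Lambda$, $x$ or $w$. Both may change from line to line. Powers of $b$, $\ln n$ and $e^b$ are absorbed into $B$. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the supremum and $L^2$ norms on $J$.

The kernel $k_x$ is holomorphic in the right half-plane. On the disc $|z-w|\le w/2$,
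$$|k_x(z)|\le Cw^{-1}(w/x)^{p/2}e^{-w/(4x)}\le C/w,$$
uniformly in $x$. By Cauchy's estimate, every mixture $h$ of the $k_x$ therefore satisfies
$$\frac{|h^{(m)}(w)|}{m!}\le\frac Cw\Big(\frac2w\Big)^m,\qquad w>0,\quad m\ge0. \tag{5.1}$$
By (2.1) and the cases $m=0,1$, the map $\Sigma\mapsto\phi(y\mid x\Sigma)$ is Lipschitz near $\Omega$, uniformly in $x>0$ and $y\in D$. Hence
$$\sup_\Lambda\sup_D|f_{\Lambda,\widehat\Omega}-f_{\Lambda,\Omega}|=O_p(n^{-1/2}). \tag{5.2}$$

### Proof of Theorem 1

Let $a_n=n^{-1/2}$ in case (a) and $a_n=n^{-\kappa}$ in case (b). In both cases $a_n\ge n^{-1/2}$. For large $n$, the values $y^T\Omega^{-1}y$ with $y\in D$ lie in $J$. By (2.1) and (5.2), it suffices to prove $\|u_{\widehat\Lambda}-u\|=O_p(Ba_n)$. For fixed weights $\Lambda^*$, to be chosen next,
$$\|u_{\widehat\Lambda}-u\|\le\|u_{\Lambda^*}-u\|+\|u_{\widehat\Lambda}-u_{\Lambda^*}\|=I_1+I_2.$$

**Control over $I_1$.**

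**Lemma 1.** *There is a deterministic probability vector $\Lambda^*$ with $I_1\le Ba_n$.*

*Proof.* Write $k_x(w)=\beta(x/w)/w$, where $\beta(t)=(2t)^{-p/2}e^{-1/(2t)}/\Gamma(p/2)$. The functions $t^{-2}\beta$, $t^{p/2}\beta$, $\beta''$ and $(t\,d/dt)^2\beta$ are bounded on $(0,\infty)$. Thus
$$\|k_x\|\le B\min(x^2,x^{-p/2}),\qquad \|\partial_x^2k_x\|\le B,\qquad \|\partial_{\ln x}^2k_x\|\le B.$$
We approximate each $k_x$ by a convex combination of grid kernels. Integrating the coefficients against $\mathbb P$ then gives $\Lambda^*$.

(a) For $x\in[1/n,n]$, interpolate linearly in $\ln x$ between neighbouring grid points. The error is at most $B(\ln n/M)^2\le Bn^{-1/2}$. For any other $x$, use the nearest endpoint. Both kernels then have norm at most $Bn^{-1/2}$.

(b) Put $T=x_M$. For $x\in[x_1,T]$, interpolate linearly in $x$. For $x<x_1$, use $k_{x_1}$. In both cases the error is at most $B\epsilon^2$.

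For $x>T$, use $\theta k_T+(1-\theta)k_{x_1}$ with $\theta=(T/x)^{p/2}$. We have $\|k_{x_1}\|\le B\epsilon^2$ and, for $w\in J$,
$$|k_x(w)-\theta k_T(w)|\le Bx^{-p/2}\big|e^{-w/(2x)}-e^{-w/(2T)}\big|\le BT^{-p/2-1}.$$
Since $\ell(T)=T^{o(1)}$, Condition 4 gives $\mathbb P((T,\infty))\le BT^{-\alpha}$. Therefore $I_1\le B(\epsilon^2+T^{-\alpha-p/2-1})$. Finally, $\epsilon\asymp n^{-\alpha/(2+4\alpha)}$ and $T\asymp n^{1/(2+4\alpha)}$. ∎

**Control over $I_2$.** We first analyse the algorithm.

**Lemma 2.** *For every sample,*
$$\sum_{j=1}^n\eta_j\{L_j(\Lambda^*)-L_j(\Lambda_j)\}\le\ln M\qquad\text{and}\qquad\tau\ge\frac n{C\ln n}.$$

*Proof.* Consider step $j$. Write $\Lambda=\Lambda_{j-1}$ and $\Lambda^+=\Lambda_j$, and drop the index $j$ from $L$, $g$ and $\eta$. We have $g_s\ge0$ and $\sum_s\Lambda_sg_s=1$. Hence $G=\max_sg_s\ge1$, $\eta\le\frac12$ and $|\eta(g_s-1)|\le\frac12$. Put
$$Z=\sum_s\Lambda_se^{\eta(g_s-1)},\qquad \sigma^2=\sum_s\Lambda_s(g_s-1)^2=\sum_s\Lambda_sg_s(g_s-1)\le G.$$
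The update reads
$$\ln(\Lambda_s^+/\Lambda_s)=\eta(g_s-1)-\ln Z. \tag{5.3}$$
Since $e^t\le1+t+\frac23t^2$ for $|t|\le\frac12$, we have $\ln Z\le\frac23\eta^2\sigma^2$.

For each $i\le j$, the ratio $u_{\Lambda^+}(U_i)/u_\Lambda(U_i)$ is the average of $\Lambda_s^+/\Lambda_s$ under the probabilities $\Lambda_sk_{x_s}(U_i)/u_\Lambda(U_i)$. Apply Jensen's inequality to its logarithm and average over $i$:
$$L(\Lambda^+)-L(\Lambda)\ge\sum_s\Lambda_sg_s\ln\frac{\Lambda_s^+}{\Lambda_s}=\eta\sigma^2-\ln Z\ge\tfrac23\eta\sigma^2.$$
Thus $\ln Z\le\eta\{L(\Lambda^+)-L(\Lambda)\}$. Concavity of $L$ gives $\sum_s\Lambda_s^*(g_s-1)\ge L(\Lambda^*)-L(\Lambda)$. So (5.3) yields
$$\sum_s\Lambda_s^*\ln\frac{\Lambda_s^+}{\Lambda_s}\ge\eta\{L(\Lambda^*)-L(\Lambda^+)\}.$$
Summed over $j$, the left side telescopes to $\sum_s\Lambda_s^*\ln(M\Lambda_{n,s})\le\ln M$. This proves the first claim.

For the second claim, note that $\ln Z\le\frac23\eta^2G\le\eta$. Summing (5.3) over $j$ gives
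$$\sum_j\eta_jg_{j,s}\le\ln M+2\tau\qquad\text{for every }s.$$
Let $\mathcal A$ index the largest grid point in each interval $(2^{l-1},2^l]$, $l\in\mathbb Z$, that meets the grid. As $x_M/x_1\le n^2$, we have $|\mathcal A|\le C\ln n$. If $x\le x'\le2x$, then $k_x\le2^{p/2}k_{x'}$ on $(0,\infty)$, and by integration also at $*$. Hence $\max_sg_{j,s}\le2^{p/2}\sum_{s\in\mathcal A}g_{j,s}$, and
$$\frac n2=\sum_j\eta_j\max_sg_{j,s}\le C(\ln M+2\tau)\ln n.$$
The claim follows because $M\le n$. ∎

The next lemma replaces entropy bounds.

**Lemma 3.** *If $\Delta$ is a difference of two mixtures of the $k_x$, then $\|\Delta\|+\|\Delta'\|\le B(\|\Delta\|_2+1/n)$.*

*Proof.* Fix $w\in J$ and a closed interval $I\subset J$ of length $1/(2eb)$ containing $w$. Let $q$ be the Taylor polynomial of $\Delta$ at $w$ of degree $m=\lceil\ln n\rceil$. By (5.1),
$$\sup_I|\Delta-q|\le Cb\sum_{l>m}e^{-l}\le Cb/n.$$
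Markov's inequality shows that $|q|\ge\frac12\sup_I|q|$ on a subinterval of length $|I|/(4m^2)$. Therefore
$$\sup_I|q|\le4m|I|^{-1/2}\Big(\int_Iq^2\Big)^{1/2}\le B(\|\Delta\|_2+1/n).$$
Markov's inequality gives the same bound for $\sup_I|q'|$. It remains to note that $\Delta(w)=q(w)$ and $\Delta'(w)=q'(w)$. ∎

Write $v=u_{\Lambda^*}$. Let $P_v$ be the law on $S$ with density $v$, and let $P_j$ be the empirical law of $U_1,\dots,U_j$. Define
$$E_j=\sup_{w\in J}\big|(P_j-P_v)([1/b,w])\big|.$$

**Lemma 4.** *For every sample, every $j\le n$ and every probability vector $\Lambda$,*
$$L_j(\Lambda^*)-L_j(\Lambda)\ge B^{-1}\|u_\Lambda-v\|^2-B(E_j^2+n^{-2}).$$

*Proof.* Some fixed compact subinterval of $(0,\infty)$ has positive $\mathbb P$-mass. Hence $u\ge e^{-Cb}$ on $[1/b,b+1]$, and so $u(*)\ge e^{-Cb}$ as well. Lemma 1 gives $|v-u|\le Ba_n$ on $S$, so $v\ge u/2\ge1/B$ on $S$. By (5.1), $u_\Lambda$ and $v$ are at most $B$ on $S$, and $\|v'\|\le B$.

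Put $\Delta=u_\Lambda-v$, $t=\Delta/v$ and $N=\|\Delta\|+\|\Delta'\|$. Then $0<1+t\le K$ on $S$ for a deterministic $K=n^{o(1)}$ with $K\ge1$. Taylor's theorem gives
$$\ln(1+t)\le H:=t-\frac{t^2}{2K^2}.$$
Since $\int t\,dP_v=0$, Lemma 3 yields
$$-\int H\,dP_v\ge B^{-1}\|\Delta\|_2^2\ge B^{-1}N^2-n^{-2}.$$
Next, $|\Delta(*)|\le b\|\Delta\|$, so the bounds on $v$ and $v'$ give $\sup_S|H|+\|H'\|\le BN$. Subtract the constant $H(*)$ and integrate by parts on $J$:
$$\Big|\int H\,d(P_j-P_v)\Big|\le E_j\Big(|H(b)-H(*)|+\int_J|H'|\Big)\le BE_jN.$$
Combining these estimates,
$$L_j(\Lambda^*)-L_j(\Lambda)=-\int\ln(1+t)\,dP_j\ge B^{-1}N^2-BE_jN-n^{-2}.$$
To finish, use $BE_jN\le N^2/(2B)+B^3E_j^2/2$ and $N\ge\|\Delta\|$. ∎

Apply Lemma 4 with $\Lambda=\Lambda_j$, multiply by $\eta_j\le\frac12$, and sum over $j$. Convexity of $\|\cdot\|^2$ and Lemma 2 give
$$I_2^2\le\frac1\tau\sum_{j=1}^n\eta_j\|u_{\Lambda_j}-v\|^2\le\frac Bn\Big(1+\sum_{j=1}^nE_j^2\Big). \tag{5.4}$$

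It remains to bound $E_j$. Let $F$ be the distribution function of $W$, and let $F_j$ be the empirical distribution function of $W_i=Y_i^T\Omega^{-1}Y_i$, $i\le j$. By Condition 5,
$$\rho=\sup_{y\ne0}\Big|\ln\frac{y^T\widehat\Omega^{-1}y}{y^T\Omega^{-1}y}\Big|=O_p(n^{-1/2}).$$
The empirical distribution function of $\widehat W_1,\dots,\widehat W_j$ at $w$ lies between $F_j(we^{-\rho})$ and $F_j(we^\rho)$. By (5.1), $wu(w)\le C$, so $|F(we^{\pm\rho})-F(w)|\le C\rho$. Together with Lemma 1, this gives
$$E_j\le2\sup|F_j-F|+C\rho+Ba_n.$$
The Dvoretzky–Kiefer–Wolfowitz inequality now shows that
$$\sum_{j=1}^nE_j^2=O_p(\ln n+Bna_n^2).$$
By (5.4), $I_2=O_p(Ba_n)$, which completes the proof of Theorem 1. ∎

### Proof of Proposition 1

There is a constant $A$ such that, with probability tending to one,
$$\eta\le\frac{A\ln M}{Mn}. \tag{5.5}$$
For the second choice of $r$ this is immediate. For the first,
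$$r\le(2\pi x_1)^{-p/2}|\widehat\Omega|^{-1/2}e^{-\widehat W_1/(2x_1)}=o_p(n^{-2}),$$
because $\widehat W_1\to W_1>0$ in probability and $x_1\asymp n^{-\alpha/(2+4\alpha)}$.

Work on the event (5.5), and consider a step $\Lambda\mapsto\Lambda^+$ at which all $\Lambda_s\ge1/(2M)$. As before, $g_s\ge0$ and $\sum_s\Lambda_sg_s=1$. Hence $\eta g_s\le2M\eta\le1$, so $1\le e^{\eta g_s}\le1+2\eta g_s$. The denominator in (3.1) lies in $[1,1+2\eta]$, and therefore
$$(1-2\eta)\Lambda_s\le\Lambda_s^+\le\Lambda_s+2\eta.$$
Since $(1-2\eta)^n\ge\frac12$, induction shows that this applies at every step. Thus $\Lambda_{j,s}\le(1+2A\ln M)/M$ for all $j\le n$ and all $s$.

With probability tending to one, $\phi(y\mid x\widehat\Omega)\le Cx^{-1/2}$ for all $y\in D$ and $x>0$. On the intersection of the two events,
$$\sup_D\widehat f_n\le\frac{C\ln M}{M}\sum_{s=1}^Mx_s^{-1/2}\le\frac{C\ln M}{\sqrt{M\epsilon}}\longrightarrow0,$$
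because $M\epsilon=M^{1/(1+\alpha)}$. ∎

### Proof of Proposition 2

Let $k\ge1$ be an integer, and let $R$ be a polynomial of degree at most $3k$. Write $|R|_1$ for the sum of the absolute values of its coefficients. Define
$$z(x)=e^{-1/(kx)},\qquad \zeta(x)=x^{-p/2}e^{-1/x}R(z(x)).$$
Then $\zeta$ is a linear combination of the functions $x\mapsto\phi(y_l\mid xI_p)$, where $|y_l|^2=2+2l/k\in[2,8]$. If $\zeta\le0$ on the grid, every $\Lambda$ satisfies
$$\int\zeta\,d\mathbb P\le\int\zeta\,d\mathbb P-\sum_s\Lambda_s\zeta(x_s)\le(2\pi)^{p/2}|R|_1\sup_D|f-f_{\Lambda,\Omega}|.$$
In that case,
$$d_n\ge\frac{\int\zeta\,d\mathbb P}{(2\pi)^{p/2}|R|_1}. \tag{5.6}$$

(a) Here $\mathbb P$ is the point mass at 1, which satisfies Condition 4 for every $\alpha$. The sequence $1/\epsilon$ tends to infinity with increments tending to zero. So for infinitely many $n$ it is within $\frac14$ of an integer, and the grid then misses $(1-\epsilon/4,1+\epsilon/4)$. For such $n$, take $k=1$ and
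$$R(t)=\{t-z(1-\epsilon/4)\}\{z(1+\epsilon/4)-t\}.$$
Since $z$ is increasing, $\zeta\le0$ on the grid. Also $\zeta(1)\ge\epsilon^2/C$ and $|R|_1\le4$. By (5.6), $d_n\ge\epsilon^2/C$, and $\epsilon^2\asymp n^{-4\alpha/(4+8\alpha)}$.

(b) We choose $n_1<n_2<\cdots$ recursively. Put $\xi_0=1$, and let $\xi_k$ be twice the largest grid point at sample size $n_k$. Give $\xi_k$ the mass $m_k=\xi_k^{-\alpha}\ln\xi_k$ for $k\ge1$, and give $\xi_0$ the remaining mass. Take each $n_k$ so large that the $\xi_k$ increase, $m_1\le\frac14$ and $m_{k+1}\le m_k/2$. Then $\mathbb P((x,\infty))\le2x^{-\alpha}\ln x$ for $x\ge e^{1/\alpha}$, so Condition 4 holds.

At sample size $n_k$, take
$$R(t)=\{t-z(\xi_k/2)\}\prod_{i=0}^{k-1}\{t-z(\xi_i)\}^2.$$
Its degree is $2k+1\le3k$, and $|R|_1\le2^{2k+1}$. The function $\zeta$ is nonpositive on the grid, zero at $\xi_0,\dots,\xi_{k-1}$, and positive at all other atoms. Whatever the later choices, $\int\zeta\,d\mathbb P\ge m_k\zeta(\xi_k)$.

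Let $n_k\to\infty$ with the earlier choices fixed. Then $z(\xi_k)-z(\xi_k/2)\sim1/(k\xi_k)$, so
$$m_k\zeta(\xi_k)\sim c_k\,\xi_k^{-\alpha-p/2-1}\ln\xi_k,$$
where $c_k>0$ depends only on $k$ and the earlier choices. Since $\xi_k\asymp n_k^{1/(2+4\alpha)}$ and $\ln\xi_k\to\infty$, (5.6) lets us choose $n_k$ so that
$$d_{n_k}\ge k\,n_k^{-(2\alpha+p+2)/(4+8\alpha)}.$$
This proves (b).

Finally, $4\alpha<1+3\alpha$ when $\alpha<1$, and $2\alpha+p+2\le1+3\alpha$ when $\alpha\ge p+1$. In either case, one of the two examples has $\limsup_nn^\gamma d_n=\infty$. By (5.2), any estimator $f_{\widehat\Lambda,\widehat\Omega}$ on this grid has error at least $d_n-O_p(n^{-1/2})$. As $\gamma<\frac12$, (3.4) fails. ∎
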